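\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\X{\mathcal{X}}
\def\Sol{\mathcal{S}}
\def\R{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{asu}{Assumption}

\title{A One-Inequality Convergence Proof for the\\ Value-Function-based Interior-point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bi-level Value-Function-based Interior-point Method (BVFIM) of Liu, Liu, Yuan, Zeng and Zhang replaces a non-convex bi-level problem by a sequence of log-barrier problems. Its main theorem asserts that limits of their solutions solve the bi-level problem whenever one of the two objectives is level-bounded. We give a half-page proof by substituting test points into a single inequality. It uses no lemma, no auxiliary problem and no epi-convergence. For a level-bounded lower-level objective, we obtain the theorem exactly as published. For a level-bounded upper-level objective, the published statement is false without a restriction on the parameters. We identify the necessary and sufficient restriction, so the same proof covers every parameter sequence for which the published theorem is true.
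\end{abstract}

\section{Introduction}

Many learning tasks tune one group of variables while a second group solves a training problem. Hyper-parameter optimization and meta-learning are standard instances~\cite{franceschi}. Their common form is the Bi-Level Optimization (BLO) problem
\begin{equation}\label{eq:blo}
\min_{\x\in\X}\varphi(\x),\qquad
\varphi(\x):=\inf_{\y\in\Sol(\x)}F(\x,\y),\qquad
\Sol(\x):=\argmin_{\y\in\R^n}f(\x,\y).
\end{equation}
Here $\X\subset\R^m$ is nonempty and compact, $F$ is the Upper-Level (UL) objective, and $f$ is the Lower-Level (LL) objective. BVFIM~\cite{bvfim} minimizes barrier approximations $\varphi_k$ in place of $\varphi$. Its justification, \cite[Theorem~1]{bvfim}, has two parts. The approximate optimal values are asymptotically at most the true one. Along a convergent sequence of approximate minimizers, the limit is optimal and the values converge. This paper gives a direct proof and determines the exact range of validity of that theorem.

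\subsection{Related Work}

\textbf{Value-function approximations.}
Expressing LL optimality through the optimal value goes back to Outrata~\cite{outrata} and Ye and Zhu~\cite{yezhu}. BVFIM combines this idea with the Tikhonov and log-barrier smoothing of Borges, Sagastiz\'abal and Solodov~\cite{borges}. The argument in~\cite{bvfim} is the closest predecessor of ours. It introduces a further constrained value function $\psi_\mu$, proves three lemmas, combines them into an epi-convergence proposition, and then invokes \cite[Proposition~4.6]{bonnans}. Its comparison of $\psi_\mu$ with $\varphi_k$ has a gap, described in Section~\ref{sec:toy}. The sequel~\cite{bvfsm} extends the method to constrained and pessimistic problems, and again proceeds through limit lemmas for value functions. Our counterexample concerns only the statement in~\cite{bvfim}. We know of no earlier counterexample or shorter proof.

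\textbf{Direct arguments.}
Comparing with a feasible point and then passing to a cluster point is the classical pattern for barrier and penalty methods~\cite{fiacco}, and we follow it. For BLO, Lu and Mei~\cite{lumei} prove optimality of cluster points of a penalty method, with compact domains and a convex LL problem. They treat the LL comparison point $\z$ as an explicit variable. Royset~\cite{royset} likewise imposes one inequality for each $\z$ in his stability analysis. The penalties in these two works are nonnegative. The BVFIM barrier can be negative and $\y$ ranges over all of $\R^n$, so a bound on the approximate objective does not by itself bound $F$. We show that the inequalities indexed by $\z$ also resolve this difficulty.

\subsection{Our Contributions}

The results are as follows; Table~\ref{tab} lists the cases.
\begin{enumerate}
\item We derive boundedness of the LL variables, feasibility of their limit, and the sign of the barrier from one inequality (Theorem~\ref{thm:main}). The only outside tool is the Bolzano--Weierstrass theorem, and differentiability is not needed.
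\item When only $F$ is level-bounded, we assume $\sup_k\tau_k\ln(\mu_{k,1}/\theta_k)<\infty$ for the parameters defined in Section~\ref{sec:method}. This hypothesis is absent from~\cite{bvfim}, and it cannot be weakened: the published theorem fails for \emph{every} admissible sequence that violates it (Theorem~\ref{thm:counter}).
\item We also characterize the problems for which no such restriction is needed (Theorem~\ref{thm:data}). They include all those in which $f$ is bounded below.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Status of part 2 of \cite[Theorem~1]{bvfim}. Part 1 holds in every case.}\label{tab}
\smallskip
\begin{tabular}{clll}
\toprule
Level-bounded & Further condition & Part 2 & Reference\\
\midrule
$f$ & none & holds & Theorem~\ref{thm:main}\\
$F$ & parameters satisfy \eqref{eq:P} & holds & Theorem~\ref{thm:main}\\
$F$ & parameters violate \eqref{eq:P} & fails for some problem & Theorem~\ref{thm:counter}\\
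$F$ & problem satisfies \eqref{eq:D} & holds & Theorem~\ref{thm:data}\\
$F$ & problem violates \eqref{eq:D} & fails for some parameters & Theorem~\ref{thm:data}\\
\bottomrule
\end{tabular}
\end{table}

\section{The Value-Function-based Interior-point Approximation}\label{sec:method}

This section recalls the construction of~\cite{bvfim}. For $\mu=(\mu_1,\mu_2)>0$, define the regularized LL value and the associated \emph{slack} by
\begin{equation}\label{eq:reg}
f^*_\mu(\x):=\inf_{\z\in\R^n}\Big\{f(\x,\z)+\frac{\mu_1}{2}\|\z\|^2+\mu_2\Big\},
\qquad s_\mu(\x,\y):=f^*_\mu(\x)-f(\x,\y).
\end{equation}
Given positive parameters $\mu_k=(\mu_{k,1},\mu_{k,2})$, $\theta_k$ and $\tau_k$, put
\begin{equation}\label{eq:Phi}
\Phi_k(\x,\y):=F(\x,\y)+\frac{\theta_k}{2}\|\y\|^2-\tau_k\ln s_{\mu_k}(\x,\y),
\qquad \varphi_k(\x):=\inf_{\y\in\R^n}\Phi_k(\x,\y),
\end{equation}
where $-\ln s=+\infty$ for $s\le0$. We write $v_k:=\inf_\X\varphi_k$ and $v:=\inf_\X\varphi$.

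The inequality behind our proof is immediate from the infimum in \eqref{eq:reg}:
\begin{equation}\label{eq:key}
s_\mu(\x,\y)\le f(\x,\z)-f(\x,\y)+\frac{\mu_1}{2}\|\z\|^2+\mu_2
\qquad\text{for all }\z\in\R^n.
\end{equation}
The choice $\z=\y$ is especially useful. It cancels $f$, and so limits how negative the barrier can be for any LL objective.

\section{Theoretical Investigations}\label{sec:theory}

We now state the convergence theorem. All proofs are given in the Appendix.

\begin{defi}
A function $g:\X\times\R^n\to\R$ is \emph{level-bounded} (in $\y$, locally uniformly in $\x\in\X$) if, for each $\bar\x\in\X$ and $c\in\R$, the sets $\{\y:g(\x,\y)\le c\}$ lie in one bounded set for all $\x\in\X$ near $\bar\x$.
\end{defi}

For such $g$, if $\x_\ell$ converges in $\X$ and $g(\x_\ell,\y_\ell)$ is bounded above, then $\{\y_\ell\}$ is bounded.

\begin{defi}
A positive sequence $\{(\mu_k,\theta_k,\tau_k)\}$ is \emph{admissible} if it tends to $0$ and $\tau_k\ln\mu_{k,2}\to0$.
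\end{defi}

\begin{asu}\label{asu}
Throughout, $F$ and $f$ are continuous on $\X\times\R^n$, and $\Sol(\x)\ne\emptyset$ for every $\x\in\X$.
\end{asu}

In particular, $f^*_\mu$ is finite on $\X$ and $v<+\infty$.

\begin{thm}\label{thm:main}
Let $\{(\mu_k,\theta_k,\tau_k)\}$ be admissible.
\begin{enumerate}
\item We have $\limsup_{k\to\infty}v_k\le v$.
\item Suppose that either {\rm(a)} $f$ is level-bounded, or {\rm(b)} $F$ is level-bounded and
\begin{equation}\label{eq:P}
\sup_k\ \tau_k\ln\frac{\mu_{k,1}}{\theta_k}<\infty.\tag{P}
\end{equation}
If $\x_\ell\in\argmin_\X\varphi_\ell$ along a subsequence $\{\ell\}\subset\mathbb N$ and $\x_\ell\to\tilde\x$, then
\begin{equation}\label{eq:concl}
\tilde\x\in\argmin_\X\varphi\qquad\text{and}\qquad v_\ell\to v.
\end{equation}
\end{enumerate}
\end{thm}

Theorem~1 of~\cite{bvfim} asserts the same conclusions for continuously differentiable objectives, with \eqref{eq:P} omitted. Condition \eqref{eq:P} holds whenever $\mu_{k,1}/\theta_k$ is bounded. This ratio is constant in the default experimental settings of~\cite{bvfim}.

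\section{Sharpness Analysis}\label{sec:sharp}

This section shows that \eqref{eq:P} is forced by the statement itself. Nothing here is used in the proof of Theorem~\ref{thm:main}. A counterexample to part 2 needs actual minimizers, so we first record that they exist.

\begin{lemma}\label{lem:exist}
If $F$ is level-bounded, then every $\varphi_k$ attains its minimum on $\X$.
\end{lemma}

\subsection{A Toy Example}\label{sec:toy}

Let $h:\R\to[0,\infty)$ be smooth, with $h(1)=0$ and $h(y)\to\infty$ as $|y|\to\infty$. Consider the scalar problem
\begin{equation}\label{eq:toy}
\X=[0,1],\qquad F(x,y)=h(y)-x,\qquad f(x,y)=\tfrac12x^4y^2-xy.
\end{equation}
Both objectives are smooth and $F$ is level-bounded. Also $\Sol(0)=\R$, and $\Sol(x)=\{x^{-3}\}$ for $x>0$. Thus the problem meets all assumptions of \cite[Theorem~1]{bvfim}. Since $\varphi(x)\ge-x$ and $\varphi(1)=-1$, we have
\[
\argmin_\X\varphi=\{1\},\qquad v=-1.
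\]

\begin{thm}\label{thm:counter}
For every admissible sequence violating \eqref{eq:P}, there are a function $h$ as above and a subsequence $\{\ell\}$ such that, in problem \eqref{eq:toy}, $v_\ell\to-\infty$ and every choice of $x_\ell\in\argmin_\X\varphi_\ell$ tends to $0$. Hence both claims in \eqref{eq:concl} fail. An explicit instance, valid along the whole sequence, is
\begin{equation}\label{eq:explicit}
\mu_{k,1}=\mu_{k,2}=\tau_k=\frac1k,\qquad \theta_k=e^{-k^2},\qquad
h(y)=\ln\big(1+\ln(1+(y-1)^2)\big).
\end{equation}
\end{thm}

The example locates the gap in the published argument. There, $\psi_\mu(\x)$ is the minimum of $F(\x,\cdot)$ subject to $0\le s_\mu\le1$. The proof of \cite[Proposition~2]{bvfim} infers $\psi_{\mu_k}\le\varphi_k$ from the fact that $F\le\Phi_k$ on this band. However, the infimum defining $\varphi_k$ also includes points with slack greater than $1$, where the barrier is negative. For \eqref{eq:explicit} we have $\psi_{\mu_k}\ge-1$ on $\X$, whereas $\min_\X\varphi_k\to-\infty$.

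\subsection{Unrestricted Parameters}

One can instead allow all admissible sequences and ask which problems are safe. If $f$ is level-bounded, Theorem~\ref{thm:main} already applies. The remaining case also has an exact answer.

\begin{thm}\label{thm:data}
Let $F$ be level-bounded. Then \eqref{eq:concl} holds for every admissible sequence and every convergent subsequence of minimizers if and only if
\begin{equation}\label{eq:D}
\inf_{\X\times\R^n}\big(F-\bar\tau\ln s_{\bar\mu}\big)>-\infty
\quad\text{for some }\bar\mu>0,\ \bar\tau>0.\tag{D}
\end{equation}
Condition \eqref{eq:D} holds if $f$ is bounded below on $\X\times\R^n$. It also holds if $F(\x,\y)\ge\alpha\ln(1+\|\y\|)-\beta$ on $\X\times\R^n$ for some $\alpha>0$ and $\beta\in\R$.
\end{thm}

\section{Conclusions}

Convergence of the BVFIM approximations follows from the definition of the regularized LL value and the extraction of a cluster point. The published theorem stands as written when the LL objective is level-bounded. When only the UL objective is level-bounded, it holds for precisely those admissible sequences that satisfy \eqref{eq:P}.

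\appendix
\section*{Appendix}

Section~\ref{app:main} is the complete convergence proof. Its first part is the feasible-point estimate of \cite[Lemma~3]{bvfim}, proved again here. A cluster point is also extracted in \cite[Lemma~2]{bvfim}, there for the auxiliary problem defining $\psi_\mu$. Section~\ref{app:sharp} proves the sharpness results.

\section{Proof of Section \ref{sec:theory}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{Part 1.} Let $\x\in\X$ and $\y\in\Sol(\x)$. Then $s_{\mu_k}(\x,\y)\ge\mu_{k,2}$ by \eqref{eq:reg}, so
\[
v_k\le F(\x,\y)+\frac{\theta_k}{2}\|\y\|^2-\tau_k\ln\mu_{k,2}\longrightarrow F(\x,\y).
\]
Taking the infimum over such pairs gives $\limsup_kv_k\le v$.

\medskip\noindent
\textbf{Part 2.} Fix a real number $c>\liminf_\ell v_\ell$, which is possible by part 1. Since $\varphi_\ell(\x_\ell)=v_\ell$, along a subsequence there are points $\y_\ell$ with $\Phi_\ell(\x_\ell,\y_\ell)<c$. Their slacks $\sigma_\ell:=s_{\mu_\ell}(\x_\ell,\y_\ell)$ are therefore positive, and \eqref{eq:key} reads
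\begin{equation}\label{eq:star}
0<\sigma_\ell\le f(\x_\ell,\z)-f(\x_\ell,\y_\ell)+\frac{\mu_{\ell,1}}{2}\|\z\|^2+\mu_{\ell,2}
\qquad\text{for all }\z\in\R^n.\tag{$*$}
\end{equation}

\emph{The sequence $\{\y_\ell\}$ is bounded.} In case (a), take $\z=0$. Then $f(\x_\ell,\y_\ell)<f(\x_\ell,0)+\mu_{\ell,2}$, which is bounded above. In case (b), take $\z=\y_\ell$, and put $t_\ell=\frac{\theta_\ell}{2}\|\y_\ell\|^2$ and $\rho_\ell=\max\{1,\mu_{\ell,1}/\theta_\ell\}$. Once $\mu_{\ell,2}\le1$ and $\tau_\ell\le1$, we get $\sigma_\ell\le\rho_\ell t_\ell+1\le\rho_\ell e^{t_\ell}$, and hence
\[
F(\x_\ell,\y_\ell)<c-t_\ell+\tau_\ell\ln\sigma_\ell\le c+\tau_\ell\ln\rho_\ell .
\]
This is bounded above by \eqref{eq:P}. In either case, level-boundedness gives the claim.

\emph{Passing to the limit.} Take a further subsequence with $\y_\ell\to\tilde\y$. For each fixed $\z$, the limit of \eqref{eq:star} gives $f(\tilde\x,\tilde\y)\le f(\tilde\x,\z)$, so $\tilde\y\in\Sol(\tilde\x)$. For $\z=\tilde\y$, \eqref{eq:star} gives $\sigma_\ell\to0$. Thus the barrier is eventually positive, and $F(\x_\ell,\y_\ell)\le\Phi_\ell(\x_\ell,\y_\ell)<c$. It follows that $\varphi(\tilde\x)\le F(\tilde\x,\tilde\y)\le c$. As $c$ was arbitrary and $\tilde\x\in\X$, along the original sequence $\{\ell\}$ we have
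\[
v\le\varphi(\tilde\x)\le\liminf_\ell v_\ell\le\limsup_\ell v_\ell\le v.\qedhere
\]
\end{proof}

\section{Proof of Section \ref{sec:sharp}}\label{app:sharp}

Since $\X$ is compact, a continuous level-bounded function has compact sublevel sets in $\X\times\R^n$. In particular, it is bounded below there.

\subsection{Proof of Lemma \ref{lem:exist}}

\begin{proof}
The function $f^*_{\mu_k}$ is an infimum of continuous functions, so it is upper semicontinuous. Hence $\Phi_k$ is lower semicontinuous, and it is finite wherever $\y\in\Sol(\x)$. By \eqref{eq:key} with $\z=\y$,
\[
\Phi_k(\x,\y)\ge F(\x,\y)+\inf_{r\ge0}\big\{\theta_kr-\tau_k\ln(\mu_{k,1}r+\mu_{k,2})\big\},
\]
and the last infimum is finite. So $\Phi_k$ has compact sublevel sets and attains its minimum on $\X\times\R^n$. The $\x$-component of a minimizer minimizes $\varphi_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

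\begin{proof}
Put $M_k=\tau_k\ln(\mu_{k,1}/\theta_k)$. In problem \eqref{eq:toy}, minimizing quadratics gives, for $x>0$,
\begin{equation}\label{eq:values}
f^*_\mu(x)=\mu_2-\frac{x^2}{2(x^4+\mu_1)},\qquad
\min_yf(x,y)=f(x,x^{-3})=-\frac1{2x^2}.
\end{equation}
Suppose $\theta_k\le\mu_{k,1}\le1$, and take $x=\theta_k^{1/6}$ and $y=x^{-3}=\theta_k^{-1/2}$. Then
\[
s_{\mu_k}(x,y)\ge\frac{\mu_{k,1}}{2x^2(x^4+\mu_{k,1})}
=\frac{1}{2\big(\theta_k/\mu_{k,1}+\theta_k^{1/3}\big)}
\ge\frac14\Big(\frac{\mu_{k,1}}{\theta_k}\Big)^{1/3},
\]
because both $\theta_k/\mu_{k,1}$ and $\theta_k^{1/3}$ are at most $(\theta_k/\mu_{k,1})^{1/3}$. Evaluating $\Phi_k$ at this point yields
\begin{equation}\label{eq:upper}
v_k\le h\big(\theta_k^{-1/2}\big)+\frac12+\tau_k\ln4-\frac{M_k}{3}.
\end{equation}

The sequence in \eqref{eq:explicit} is admissible, with $M_k=k-(\ln k)/k$ and $h(\theta_k^{-1/2})\le\ln(1+k^2)$. So \eqref{eq:upper} gives $v_k\to-\infty$.

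Now take any admissible sequence with $\sup_kM_k=\infty$. Choose increasing indices $k_j$ such that $M_{k_j}\ge j^2$, $\mu_{k_j,1}\le1$, and $R_j:=\theta_{k_j}^{-1/2}$ increases to $\infty$. Then $\theta_{k_j}<\mu_{k_j,1}\le1$ and $R_j>1$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\[
h(y)=\sum_{j\ge1}\chi(y^2-R_j^2).
\]
The sum is locally finite, so $h$ is smooth. Moreover $h\ge0$, $h(1)=0$, $h(y)\to\infty$ as $|y|\to\infty$, and $h(R_j)\le j-1$. By \eqref{eq:upper}, $v_{k_j}\to-\infty$.

In both constructions, minimizers $x_\ell$ exist by Lemma~\ref{lem:exist}. Fix $\delta\in(0,1)$. By \eqref{eq:values} and $F\ge-1$,
\[
\inf_{x\in[\delta,1]}\varphi_k(x)\ge-1-\tau_k\ln\Big(\mu_{k,2}+\frac1{2\delta^2}\Big)\longrightarrow-1.
\]
Since $v_\ell\to-\infty$, eventually $x_\ell<\delta$. Hence $x_\ell\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:data}}

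\begin{proof}
Assume \eqref{eq:D}, say $\bar\tau\ln s_{\bar\mu}\le F+C$ wherever $s_{\bar\mu}>0$. The proof of Theorem~\ref{thm:main} used (a) or (b) only to bound $\{\y_\ell\}$, so it suffices to redo that step. For large $\ell$ we have $\mu_\ell\le\bar\mu$ componentwise, and thus $0<\sigma_\ell\le s_{\bar\mu}(\x_\ell,\y_\ell)$. With $\lambda_\ell=\tau_\ell/\bar\tau\to0$, this gives
\[
c>\Phi_\ell(\x_\ell,\y_\ell)\ge(1-\lambda_\ell)F(\x_\ell,\y_\ell)-\lambda_\ell C.
\]
So $F(\x_\ell,\y_\ell)$ is bounded above, and $\{\y_\ell\}$ is bounded.

Assume that \eqref{eq:D} fails, and set $\mu_{k,1}=\mu_{k,2}=\tau_k=1/k$. There are points $(\x_k',\y_k')\in\X\times\R^n$ at which $F-\tau_k\ln s_{\mu_k}\le-k$. Put $\theta_k=1/\big(k(1+\|\y_k'\|^2)\big)$. The resulting sequence is admissible, and $v_k\le1-k\to-\infty$. By Lemma~\ref{lem:exist} and compactness of $\X$, a convergent subsequence of minimizers exists. Since $v\ge\inf_{\X\times\R^n}F>-\infty$, \eqref{eq:concl} fails along it.

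Finally, if $f$ is bounded below, then \eqref{eq:key} with $\z=0$ shows that $s_{\bar\mu}$ is bounded above for any $\bar\mu$. As $F$ is bounded below, \eqref{eq:D} follows. If $F\ge\alpha\ln(1+\|\y\|)-\beta$, take $\bar\mu=(2,1)$. Then \eqref{eq:key} with $\z=\y$ gives $s_{\bar\mu}\le(1+\|\y\|)^2$, so \eqref{eq:D} holds with $\bar\tau=\alpha/2$.
\end{proof}

\end{document}
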